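# Instrumental Variables for the Subdistribution Hazard under Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Dai, Hari and Zhang obtained a consistent and asymptotically normal instrumental variable estimator for the additive subdistribution hazard model under random censoring. We remove that assumption. Censoring may depend in any way on the unmeasured confounders, and through them on the failure time and its cause. No model is used for censoring, for the competing cause, or for the effect of the confounders. Kaplan–Meier weighting can then be inconsistent. We construct an estimator that is strongly consistent and asymptotically normal at rate $n^{-1/2}$, unless the reduced-form linear predictor takes exactly two values. This exception is necessary. Without covariates, root-$n$ estimation at every distribution is possible if and only if the instrument takes at least three values. With bounded event and censoring rates, the minimax rate is $n^{-2/5}$ for a binary instrument and $n^{-5/12}$ for every other instrument. If the linear exposure model is also dropped, the effect remains estimable at the optimal rate $n^{-2/5}$.

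## 1 Introduction

The treatment a patient receives often depends on aspects of prognosis that are not recorded. An instrumental variable (IV) shifts the treatment but is unrelated to these factors, and so can recover the treatment effect. The same unrecorded prognosis often determines who leaves the study. When an IV analysis is needed, independent censoring is therefore also in doubt.

For a single type of failure, two-stage IV estimators in the additive hazard model were studied by Li *et al.* [1] and Tchetgen Tchetgen *et al.* [2]. Martinussen *et al.* [3] removed the exposure model, and observed that their method permits censoring to depend on the unmeasured confounders. Their approach has been extended to cause-specific hazards, for point exposures [4] and for time-varying treatments [5].

To describe effects on the cumulative incidence of one cause, one models the subdistribution hazard [6]. Zheng *et al.* [7] gave consistency and asymptotic normality results for a two-stage estimator in the additive version of this model, with a linear first stage and random censoring. Ying *et al.* [8] allowed a generalized linear first stage, again with Kaplan–Meier weights. The nonparametric method of Beyhum *et al.* [9] also treats censoring as noninformative. Willems *et al.* [10] allow dependent censoring, within a parametric joint model for the latent times.

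The argument of [3, 4] does not carry over to the subdistribution hazard. A subject who fails from a competing cause stays in the risk set until a censoring time that is never seen. Under random censoring, weights replace this missing time. When censoring depends on unmeasured variables, the correct weights are unknown.

We show that the conclusions of Theorems 1 and 2 of [7] can still be obtained. After an exponential tilt, the density of the *observed* failures from the cause of interest is an affine function of a linear predictor. Censoring affects only the intercept and the slope. Requiring zero curvature therefore gives an estimating equation with no risk set. Curvature can be seen only if the predictor takes at least three values. Our lower bounds show that this restriction applies to every estimator, and they determine the minimax rates. To our knowledge these results are new.

The exponential tilt is the device used in [3]. Our preliminary estimator uses short follow-up times. That idea underlies the identification theorem of Heckman and Honoré [11], and it is known to give slower than root-$n$ rates in frailty models [12, 13]. The lower bounds use Le Cam's two-point method [14].

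Section 2 gives the model and the estimators, and Section 3 states the theorems. Section 4 shows by an explicit example that Kaplan–Meier weighting fails. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model

### 2.1 Notation

Let $T>0$ be the failure time and $\epsilon\in\{1,2\}$ its cause, where cause 2 collects all competing causes. Let $C$ be the censoring time, $T^*=T\wedge C$ and $\delta=I(T\le C)$. The exposure is $X_e$, the instrument is $X_I$, and the observed covariates are $X_o\in\mathbb R^p$. The unobserved variable $X_u$ may have any dimension. Put
$$Z=(X_I,X_o^\top)^\top,\qquad V=(X_e,X_o^\top)^\top,\qquad N(t)=I(T^*\le t,\ \delta\epsilon=1).$$
We observe $n$ independent copies of $(T^*,\delta,\delta\epsilon,Z,V)$ and work on a finite interval $[0,\tau]$. Sample means, variances and covariances are written $\mathbb P_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$.

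### 2.2 Additive Subdistribution Hazard Model with Confounded Censoring

The subdistribution hazard of cause 1 is $\lambda_1(t\mid Z,V,X_u)=\beta^\top V+\eta(t,X_u)$, where $\beta=(\beta_e,\beta_o^\top)^\top$ and $\eta$ is unspecified. With $H(t,X_u)=\int_0^t\eta(s,X_u)\,ds$, this means
$$P(T\le t,\epsilon=1\mid Z,V,X_u)=1-\exp\{-t\beta^\top V-H(t,X_u)\},\qquad t\le\tau. \tag{1}$$
We assume
$$X_u\perp Z,\qquad C\perp (T,\epsilon,Z,V)\mid X_u. \tag{2}$$
The function $G(t\mid X_u)=P(C\ge t\mid X_u)$ is unspecified, and $C$ may even be a component of $X_u$. The incidence of cause 2 may depend on $(Z,V,X_u)$ in any way.

**A preliminary estimator.** Fix $0<h\le\tau$. Given $(Z,V,X_u,C)$, the probability that $N(h)=0$ is the exponential in (1) evaluated at $t=C\wedge h$. Since $(C,X_u)\perp Z$,
$$E\big[\{1-N(h)\}e^{(C\wedge h)\beta^\top V}\,\big|\,Z\big]=E\,e^{-H(C\wedge h,X_u)}, \tag{3}$$
which does not depend on $Z$.

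The time $C\wedge h$ is not always observed. We replace it by $C_h$, equal to $T^*\wedge h$ if $\delta=0$ and to $h$ if $\delta=1$. Define
$$W_h(b)=\{1-N(h)\}e^{C_hb^\top V},\qquad \tilde\beta_h\in\mathop{\rm argmin}_{|b|\le h^{-1/2}}\big|\mathrm{Cov}_n\{Z,W_h(b)\}\big|.$$
We write $\tilde\beta$ for $\tilde\beta_h$ with $h=\tau n^{-1/5}$. This estimator uses no model for the exposure.

**An identity without a risk set.** Now take the first stage of [7],
$$X_e=\gamma_0+\gamma^\top Z+e,\qquad Ee=0,\qquad (e,X_u)\perp Z. \tag{4}$$
Here $e$ includes the contribution of $X_u$ to the exposure. Let
$$\Gamma=\mathrm{Var}(Z)^{-1}\mathrm{Cov}(Z,V),\qquad \theta=\Gamma\beta,\qquad S=\theta^\top Z.$$
We call $S$ the reduced-form predictor. Then $\lambda_1=S+k(t)$, where $k(t)=\eta(t,X_u)+\beta_e(\gamma_0+e)$.

Given $(Z,e,X_u)$, an observed failure from cause 1 has density
$$G(t\mid X_u)\{S+k(t)\}\exp\Big\{-tS-\int_0^tk\Big\}.$$
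Averaging over $(e,X_u)$ gives its density given $Z$:
$$f_1(t\mid Z)=e^{-tS}\{S\,A(t)+B(t)\}, \tag{5}$$
where
$$A(t)=E\big[G(t\mid X_u)e^{-\int_0^tk}\big],\qquad B(t)=E\big[G(t\mid X_u)k(t)e^{-\int_0^tk}\big].$$
Put $Y_b(t)=N(t)e^{T^*b^\top Z}$. By (5),
$$E\{Y_\theta(t)\mid Z\}=S\int_0^tA+\int_0^tB. \tag{6}$$
For example, if $Z\in\{0,1,2\}$, the three group means of $Y_\theta(t)$ have second difference zero, whatever the censoring mechanism in (2).

**The main estimator.** Let $r_{n,b}(Z)$ be the vector of residuals from the sample least squares regression of $(Z^\top,(b^\top Z)^2)^\top$ on $(1,b^\top Z)$. Set
$$m_n(t,b)=\mathbb P_n\{r_{n,b}(Z)Y_b(t)\},\qquad D_n(t,b)=\partial m_n(t,b)/\partial b^\top .$$
Let $\hat\Gamma=\mathrm{Var}_n(Z)^{-1}\mathrm{Cov}_n(Z,V)$ and $\tilde\theta=\hat\Gamma\tilde\beta$. Let $\hat\theta$ be a root nearest to $\tilde\theta$ of
$$U_n(b)=\int_0^\tau D_n(t,\tilde\theta)^\top m_n(t,b)\,dt=0 .$$
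This equation degenerates when the whole vector $\beta$ is zero, so we define
$$\hat\beta=\begin{cases}\hat\Gamma^{-1}\hat\theta,&|\tilde\beta|>n^{-1/10},\\ \{\tau\,\mathrm{Cov}_n(Z,V)\}^{-1}\mathrm{Cov}_n\{Z,N(\tau)\},&|\tilde\beta|\le n^{-1/10}.\end{cases}$$
If a required root or inverse does not exist, we put $\hat\beta=\tilde\beta$.

## 3 Theoretical Results

We use the following conditions.

**Assumption 1:** Model (1) holds with $\eta(\cdot,X_u)$ integrable on $[0,\tau]$.

**Assumption 2:** Condition (2) holds and $P(C>0)=1$.

**Assumption 3:** $Z$ and $V$ are bounded, and $\mathrm{Cov}(Z,V)$ is nonsingular.

**Assumption 4:** The first stage (4) holds.

**Assumption 5:** For a constant $M>0$ and all $t<\tau$, $P(T\le t\mid Z,V,X_u)\le Mt$ and $P(C\le t\mid X_u)\le Mt$.

The setting of [7] is the special case of Assumptions 1–4 in which $\eta(t,X_u)=h_0(t)+\beta_u^\top X_u$, censoring is independent of all other variables, and $P(C\ge\tau)>0$. Assumption 5 is not needed for consistency or for asymptotic normality.

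**Theorem 1:** *Under Assumptions 1–3, $\tilde\beta\to\beta$ with probability 1. If Assumption 5 also holds, then $\tilde\beta-\beta=O_p(n^{-2/5})$.*

The replacement of $C\wedge h$ by $C_h$ matters only if a competing failure and a censoring both occur before $h$. This gives a bias of order $|\beta|h^2$, against a standard error of order $(nh)^{-1/2}$.

To state the main result for $\beta\ne0$, let $r$ be the population residual of $(Z^\top,S^2)^\top$ on $(1,S)$. Define $\xi(t)=Y_\theta(t)-E\{Y_\theta(t)\mid Z\}$ and
$$D(t)=\int_0^tE\Big[rZ^\top\big\{u\,(S A(u)+B(u))-A(u)\big\}\Big]du,\qquad \Omega=\int_0^\tau D(t)^\top D(t)\,dt. \tag{7}$$

**Theorem 2:** *Let Assumptions 1–4 hold, and suppose that the support of $S$ does not consist of exactly two points. Then $\hat\beta\to\beta$ with probability 1, and*
$$\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_{i=1}^n\Phi_i+o_p(1)\ \to_d\ N(0,\Sigma),\qquad \Sigma=E\,\Phi\Phi^\top .$$
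*If $\beta\ne0$, then $\Omega$ is nonsingular and*
$$\Phi=-\Gamma^{-1}\Big[\Omega^{-1}\int_0^\tau D(t)^\top r\,\xi(t)\,dt+\beta_e\mathrm{Var}(Z)^{-1}(Z-EZ)\,e\Big].$$
*If $\beta=0$, then $\Phi=\{\tau\,\mathrm{Cov}(Z,V)\}^{-1}(Z-EZ)\{N(\tau)-EN(\tau)\}$.*

*The plug-in estimator of $\Sigma$ is consistent. If $\lambda_1>0$, then $\Sigma$ is positive definite.*

The instrument itself may be binary. For instance, a binary instrument and one binary covariate suffice if all four combinations occur and both coordinates of $\theta$ are nonzero.

The next theorem shows that these results are sharp. Take $p=0$ and fix a nondegenerate distribution for the instrument on $[0,1]$. A binary instrument is coded as 0 and 1. Let $\mathcal P$ be the set of laws with this instrument distribution that satisfy Assumptions 1–5 with a given $M$, and that have $|X_e|\le1$, $|\gamma|\ge1/2$ and $|\beta|\le1$. For $\vartheta\ge n^{-1/2}$ put
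$$\rho_n(\vartheta)=\begin{cases}n^{-2/5}\vartheta^{1/5}&\text{for a binary instrument},\\ \min\{n^{-2/5}\vartheta^{1/5},\ n^{-1/2}\vartheta^{-1}\}&\text{otherwise.}\end{cases}$$

**Theorem 3:**

*(a) There is an estimator $\beta^\dagger$ with $\beta^\dagger-\beta=O_p\{\rho_n(|\beta|\vee n^{-1/2})\}$ uniformly over $\mathcal P$.*

*(b) There are $c,\vartheta_0>0$ with the following property. For every $n$, every $\vartheta\in[n^{-1/2},\vartheta_0]$ and every estimator $\check\beta$,*
$$\sup_{P\in\mathcal P:\ \vartheta\le\beta\le2\vartheta}P\{|\check\beta-\beta|\ge c\rho_n(\vartheta)\}\ge 2/5 .$$

*(c) Let the instrument be binary and let $0<a_n=o(n^{-2/5})$. For every sequence of estimators $\check\beta$ there is a fixed law in $\mathcal P$ under which $\check\beta-\beta$ is not $O_p(a_n)$. The same holds for every nondegenerate instrument if $\mathcal P$ is replaced by the set of laws satisfying Assumptions 1–3 and 5.*

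Maximizing $\rho_n$ over $\vartheta$ shows that the minimax rate over $\mathcal P$ is $n^{-2/5}$ for a binary instrument. For any other instrument it is $n^{-5/12}$, and the hardest effects have size $n^{-1/12}$.

By Theorems 2 and 3(c), an estimator that is root-$n$ consistent at every law in $\mathcal P$ exists if and only if the instrument takes at least three values. Part (c) also shows that Assumption 4 cannot be dropped from Theorem 2, and that the rate in Theorem 1 cannot be improved. Theorem 2 is pointwise in the underlying law, as is the result in [7]. By part (b), no estimator has the root-$n$ rate uniformly.

## 4 Example

This example shows that a new estimator is needed. Let $p=0$ and $X_e=Z$, where $Z\in[-1,1]$ is nondegenerate with mean zero. Let $X_u=\pm1$ with equal probability, $\beta=0$, and $\eta\equiv\mu=1/(4\tau)$. For $t\le\tau$ let
$$P(C\le t\mid X_u)=\mu t(1+X_u/2),\qquad P(T\le t,\epsilon=2\mid Z,X_u)=\mu t(1+X_uZ).$$
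Averaging over $Z$ shows that $T$ and $C$ are marginally independent. The Kaplan–Meier estimator therefore converges to the true marginal curve $G_0(t)=1-\mu t$.

Given $Z=z$, we have
$$P(T^*>t\mid z)=(e^{-\mu t}-\mu t)G_0(t)+z\mu^2t^2/2,$$
and observed competing failures have density $\mu G_0(s)-z\mu^2s/2$. A competing failure at time $s$ receives the limiting weight $G_0(t)/G_0(s)\le1$ at time $t$. Hence the expected weighted risk indicator is affine in $z$, with slope at least $\mu^2t^2/2-\mu^2t^2/4>0$.

It follows that the weighted mean $\bar z(t)$ of $Z$ in the risk set is positive for $t>0$. By (5), $Z$ has mean zero among the failures from cause 1. The numerator of the two-stage estimator thus converges to $-\int_0^\tau\bar z(t)B(t)\,dt<0$, while its denominator has a positive limit. It reports a protective effect where there is none. Theorems 1 and 2 both apply to this example.

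## 5 Discussion

Independent censoring is not needed for root-$n$ inference on $\beta$ in the model of [7]. Removing it has a cost in precision, which Theorem 3 quantifies up to constants. We do not claim that $\Sigma$ is the smallest possible variance, and we have not studied small samples. When censoring is known to be random, weighted estimators use information that ours does not.

Condition (2) does not allow the instrument or the exposure to act directly on censoring. It also excludes a direct effect of the covariates kept in $Z$. If the instrument is independent of $(X_o,X_u,e)$, as in a randomized trial, then $X_o$ can be moved into $X_u$. The covariates may then affect both censoring and the hazard arbitrarily, and Theorem 2 applies when the instrument has at least three levels.

Under dependent censoring the level of the incidence curve is in general not identified [15], so we give no counterpart of the curve estimator in [7]. By (1), $\beta_e$ still determines the causal ratio of the probabilities of remaining free of cause 1 up to time $t$. This ratio is $e^{-t\beta_e}$ per unit of exposure.

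## Appendix

The letter $K$ denotes a constant that may change from line to line.

### Proof of Theorem 1

Put $\Psi_n(b)=h^{-1}\mathrm{Cov}_n\{Z,W_h(b)\}$. Its Jacobian is $\mathrm{Cov}_n(Z,wV)$, where
$$w=\{1-N(h)\}(C_h/h)e^{C_hb^\top V}.$$
For $|b|\le h^{-1/2}$ the factor $w$ is bounded, and it equals $1+O(h^{1/2})$ when $T^*>h$. So the Jacobian differs from $\mathrm{Cov}(Z,V)$ by at most
$$\|\mathrm{Cov}_n(Z,V)-\mathrm{Cov}(Z,V)\|+K\{h^{1/2}+\mathbb P_n(T^*\le h)\}. \tag{8}$$

Suppose that (8) is at most half the smallest singular value of $\mathrm{Cov}(Z,V)$, and that $|\beta|\le h^{-1/2}$. Integrating the Jacobian along a segment gives $|b-\beta|\le K|\Psi_n(b)-\Psi_n(\beta)|$. Since $|\Psi_n(\tilde\beta_h)|\le|\Psi_n(\beta)|$, we obtain $|\tilde\beta_h-\beta|\le K|\Psi_n(\beta)|$.

The variable inside the expectation on the left of (3) is uncorrelated with $Z$. It differs from $W_h(\beta)$ by at most $K|\beta|h\,I(T\le C<h)$. Therefore
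$$|\tilde\beta_h-\beta|\le K|\beta|\,P(T\le C<h)+Kh^{-1}\big|(\mathrm{Cov}_n-\mathrm{Cov})\{Z,W_h(\beta)\}\big|. \tag{9}$$

Take $h=\tau n^{-1/5}$. Since $T^*>0$, the Glivenko–Cantelli theorem shows that (8) tends to zero almost surely. By Hoeffding's inequality and the Borel–Cantelli lemma, the last term of (9) is $O(n^{-3/10}\sqrt{\log n})$ almost surely. The first term tends to zero. This proves consistency.

Under Assumption 5, conditional independence gives $P(T\le C<h)\le M^2h^2$. Also $|W_h(\beta)-1|\le N(h)+Kh$, so $E\{W_h(\beta)-1\}^2\le Kh$. The last term of (9) then has second moment at most $K/(nh)$. Moreover, (8) increases with $h$, and $P(T^*\le h)\le2Mh$. Hence there is $h_0\in(0,\tau)$ such that, for nonrandom $h\le h_0$,
$$|\tilde\beta_h-\beta|\le K_1|\beta|h^2+O_p\{(nh)^{-1/2}\}. \tag{10}$$
Taking $h=\tau n^{-1/5}$ gives the stated rate. The constants depend only on $M$, $\tau$ and bounds for $Z$, $V$, $\beta$ and $\mathrm{Cov}(Z,V)^{-1}$. In particular, (10) is uniform in $h\le h_0$ and over $\mathcal P$. ∎

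### Proof of Theorem 2

Assumption 3 implies that $\mathrm{Var}(Z)$ and $\Gamma$ are nonsingular.

First let $\beta=0$. By (9), $\tilde\beta=O(n^{-3/10}\sqrt{\log n})$ almost surely, so the second line in the definition of $\hat\beta$ eventually applies. By (6), $E\{N(\tau)\mid Z\}$ is constant. The claims follow from the law of large numbers and the central limit theorem for a sample covariance. If $\lambda_1>0$, then $0<EN(\tau)<1$, and $\Sigma$ is positive definite.

Now let $\beta\ne0$. By Theorem 1, the first line eventually applies and $\tilde\theta\to\theta$ almost surely. The predictor $S$ is not constant, so its support has at least three points.

*Step 1: the Jacobian.* Let $r_b$ and $m(t,b)$ be the population versions of $r_{n,b}$ and $m_n(t,b)$. The residual $r_b$ is orthogonal to $b^\top Z\,A(u)+B(u)$. Subtracting this quantity and using (5), we get
$$m(t,b)=\int_0^tE\Big[r_b\Big\{\big(e^{u(b-\theta)^\top Z}-1\big)\big(SA(u)+B(u)\big)-(b-\theta)^\top Z\,A(u)\Big\}\Big]du .$$
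Thus $m(t,\theta)=0$, and the derivative at $\theta$ is $D(t)$ in (7). Differentiation under the integral is justified because $A$ is bounded and $B$ is integrable. Indeed, $e^{-\int_0^tk}\le e^{tS}$ by (1), and (5) integrates to at most one. Dominated convergence also gives $A(0+)=1$.

*Step 2: if $D(t)v=0$ for all $t$ in some interval $[0,t_0]$ with $t_0>0$, then $v=0$.* For almost every $u<t_0$,
$$E\big[r\,v^\top Z\,\{u(SA(u)+B(u))-A(u)\}\big]=0. \tag{11}$$
Since $B$ is integrable, there is a sequence of such $u$ tending to zero with $uB(u)\to0$. Passing to the limit gives $E(r\,v^\top Z)=0$.

The first $p+1$ coordinates of $r$ are the residuals of $Z$. So the residual of $v^\top Z$ on $(1,S)$ has variance zero. As $\mathrm{Var}(Z)$ is nonsingular, $v=a\theta$ for a scalar $a$.

Now (11) reduces to $a\,uA(u)E(rS^2)=0$. The last coordinate of $E(rS^2)$ is the residual variance of $S^2$ on $(1,S)$. It is positive, because a quadratic polynomial has at most two zeros and $S$ has at least three support points. Hence $a=0$. In particular, $\Omega$ is nonsingular.

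*Step 3: consistency.* Work on a small closed ball around $\theta$ that excludes zero. There $m_n$ and $D_n$ are smooth functions of sample means of bounded functions that are Lipschitz in $b$, some of them multiplied by the monotone process $N(t)$. These classes are Glivenko–Cantelli. So $m_n$ and $D_n$ converge almost surely, uniformly in $t$ and $b$.

Shrink the ball until $\|I-\Omega^{-1}\int D(t)^\top\partial_bm(t,b)\,dt\|\le1/4$ on it. For large $n$, the map $b\mapsto b-\Omega^{-1}U_n(b)$ is then a contraction with constant $1/2$. It maps the ball into itself, since $U_n(\theta)\to0$. Thus $U_n$ has exactly one root in the ball, at distance at most $2|\Omega^{-1}U_n(\theta)|$ from $\theta$. This root is eventually the one nearest to $\tilde\theta$. Hence $\hat\theta\to\theta$ and $\hat\beta\to\beta$ almost surely.

*Step 4: the expansion.* By (6), $E\{Y_\theta(t)\mid Z\}$ is affine in $S$, so it is orthogonal to $r_{n,\theta}$ in the sample. Therefore
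$$m_n(t,\theta)=\mathbb P_n\{r\,\xi(t)\}+\mathbb P_n\{(r_{n,\theta}-r)\,\xi(t)\}.$$
The difference $r_{n,\theta}-r$ is affine in $S$, with coefficients $O_p(n^{-1/2})$. The process $\xi$ is bounded, and $E\{\xi(t)\mid Z\}=0$. In $L^2[0,\tau]$, the two terms are thus $O_p(n^{-1/2})$ and $O_p(n^{-1})$. Expanding $U_n$ between $\theta$ and $\hat\theta$ gives
$$\hat\theta-\theta=-\Omega^{-1}\mathbb P_n\int_0^\tau D(t)^\top r\,\xi(t)\,dt+o_p(n^{-1/2}).$$
Finally,
$$\hat\beta-\beta=\hat\Gamma^{-1}\{\hat\theta-\theta-(\hat\Gamma-\Gamma)\beta\},\qquad(\hat\Gamma-\Gamma)\beta=\beta_e\mathrm{Var}_n(Z)^{-1}\mathrm{Cov}_n(Z,e).$$
This gives the stated $\Phi$, which is bounded and has mean zero.

*Step 5: the variance.* The plug-in version of $\Phi$ uses $D_n(t,\hat\theta)$, $r_{n,\hat\theta}$, the first-stage residuals, and the residuals of $Y_{\hat\theta}(t)$ on $(1,\hat\theta^\top Z)$. By the uniform laws of large numbers in Step 3, it converges uniformly to $\Phi$. Its sample second moment is therefore consistent for $\Sigma$.

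Let $\lambda_1>0$, and suppose that $a^\top\Phi=0$ almost surely for a vector $a$. Put $v=\Omega^{-1}(\Gamma^{-1})^\top a$. Then
$$N(\tau)e^{T^*S}\int_{T^*\wedge\tau}^\tau\{D(t)v\}^\top r\,dt$$
is almost surely a function of $(Z,V)$. That function is zero, because $P\{N(\tau)=0\mid Z,V\}>0$.

The density (5) is positive on some interval $(0,t_0)$. Hence $\{D(t)v\}^\top r=0$ almost surely for $t<t_0$. By (7), $D(t)v$ is the expectation of $r$ times a scalar, so $|D(t)v|^2=0$. Step 2 gives $v=0$, and so $a=0$. ∎

### Proof of Theorem 3

**Part (a).** All orders in probability below are uniform over $\mathcal P$. Put $\vartheta=|\beta|\vee n^{-1/2}$, and reduce $h_0$ so that $K_1h_0^2\le1/2$.

Compute $\tilde\beta_{h_0}$ on the first half of the sample, and let $\hat\vartheta=|\tilde\beta_{h_0}|\vee n^{-1/2}$. By (10),
$$|\tilde\beta_{h_0}-\beta|\le|\beta|/2+O_p(n^{-1/2}). \tag{12}$$
So both $\hat\vartheta/\vartheta$ and $\vartheta/\hat\vartheta$ are $O_p(1)$.

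On the second half compute $\beta^{(1)}=\tilde\beta_h$ with $h=h_0(n\hat\vartheta^2)^{-1/5}$. Applying (10) conditionally on the first half gives
$$\beta^{(1)}-\beta=O_p(n^{-2/5}\vartheta^{1/5}).$$
Take $\beta^\dagger=\beta^{(1)}$ if the instrument is binary or if $\hat\vartheta\le n^{-1/12}$. In both cases the error is $O_p\{\rho_n(\vartheta)\}$.

In the remaining case, let $\hat q(Z)$ and $q(Z)$ be the sample and population residuals of $Z^2$ on $(1,Z)$. Note that $Eq^2>0$. Put $Q_n(b)=\mathbb P_n\{\hat q(Z)Y_b(\tau)\}$. By (5) and (6),
$$Q_n(\theta)=O_p(n^{-1/2}),\qquad Q_n'(\theta)=\theta\,E(q^2)\int_0^\tau tA(t)\,dt+O_p(n^{-1/2}).$$
Also $Q_n''=O_p(1)$ uniformly on bounded sets. The integral is bounded away from zero, since $e^{-tS}A(t)\ge P(T^*>t\mid Z)\ge1-2Mt$.

Let $\hat\gamma$ be the first-stage slope, and let $\theta^{(1)}=\hat\gamma\beta^{(1)}=\theta+O_p(n^{-2/5})$. Define
$$\theta^\dagger=\theta^{(1)}-Q_n(\theta^{(1)})/Q_n'(\theta^{(1)}),\qquad\beta^\dagger=\theta^\dagger/\hat\gamma .$$
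Outside an event of vanishing probability, $\hat\vartheta>n^{-1/12}$ and (12) imply $|\beta|\ge n^{-1/12}/2$, and then $|Q_n'(\theta^{(1)})|\ge|\beta|/K$. Taylor's theorem gives
$$|\theta^\dagger-\theta|\le K|\beta|^{-1}\{|Q_n(\theta)|+O_p(n^{-4/5})\}=O_p(n^{-1/2}\vartheta^{-1}).$$
The same bound holds for $\beta^\dagger-\beta$. It is $O_p\{\rho_n(\vartheta)\}$ because $\vartheta\ge n^{-1/12}/2$. This proves (a).

**A family of laws.** For the lower bounds, let $\mu=\min(M,1/\tau,1)/8$ and fix the functions
$$G_0(t)=1-\mu t,\qquad A_0(t)=e^{-\mu t}G_0(t),\qquad B=\mu A_0,\qquad y_0(t)=\mu tG_0(t).$$
Primes denote derivatives in $t$, and norms of functions are taken on $[0,\tau]$. Call $(\theta,A,y)$ a *configuration* if $0<\theta\le\mu$, the function $y(t,z)$ is measurable, and
$$A(0)=1,\quad y(0,z)=0,\quad y'(0,z)=\mu,\quad \|A-A_0\|_{C^2}+\sup_{z\in[0,1]}\|y(\cdot,z)-y_0\|_{C^2}\le\kappa .$$
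In the law constructed next, $y(t,z)$ is $P(T\le t<C,\ \epsilon=2\mid Z=z)$. This is the unobserved part of the risk set.

**Lemma 1.** *If $\kappa>0$ is small enough, every configuration gives a law in $\mathcal P$ with $X_e=Z$, $\beta=\theta$ and $C\le\tau$. Given $Z=z$ and for $t<\tau$, observed failures from causes 1 and 2 have densities*
$$e^{-t\theta z}(\theta zA+B)\qquad\text{and}\qquad\mu G_0,$$
*and $P(T^*>t\mid z)=e^{-t\theta z}A-y$. These two densities and the density of observed censorings are bounded below by a positive constant that does not depend on the configuration.*

*Proof.* Put $k=B/A$, $G=A\exp(\int_0^tk)$ and $g=-G'$. For each $z$ define $F$ and $J$ by the linear system
$$GF-\frac{\mu t}{2}J=y,\qquad gF+\frac\mu2J=\mu G_0-y'. \tag{13}$$
When $(A,y)=(A_0,y_0)$, we have $k=g=\mu$ and $G=G_0$. The determinant of (13) is then $\mu/2$, and the solution is $(F,J)=(\mu t,0)$. For a general configuration, $k$, $g$, $F$ and $J$ are within $O(\kappa)$ of these values in $C^1$. Also $F(0)=J(0)=0$.

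Let $X_u=\pm1$ with equal probability, independently of $Z$. Given $(Z,X_u)$, generate $C$ and $(T,\epsilon)$ independently, as follows.

- $C$ has density $g+X_u\mu/2$ on $[0,\tau)$, and its remaining mass is at $\tau$.
- On $[0,\tau]$, cause 1 has incidence $1-\exp(-t\theta z-\int_0^tk)$ and cause 2 has incidence $F+X_uJ$. The remaining mass of $T$ lies beyond $\tau$.

For small $\kappa$, the densities of $C$ and of cause 2 lie in $[\mu/4,2\mu]$, and $\theta z+k$ lies in $[\mu/2,3\mu]$. Since $5\mu\tau\le5/8$ and $5\mu\le M$, this is a law in $\mathcal P$, and the observed densities are bounded below.

The censoring survival function is $G-X_u\mu t/2$, which has mean $G$. This gives the formula for cause 1. The observed density of cause 2 is $GF'-\mu tJ'/2$. Differentiating the first equation of (13) and adding the second shows that it equals $\mu G_0$. Finally,
$$P(T^*>t\mid z)=E\big[(e^{-t\theta z-\int_0^tk}-F-X_uJ)(G-X_u\mu t/2)\big]=e^{-t\theta z}A-y .\qquad∎$$

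**Lemma 2.** *Let $(\theta,A,y)$ be a configuration. Let $0<\Delta\le\theta$, $\theta_1=\theta+\Delta\le\mu$ and $0<h\le\tau$. There are functions $A_1,y_1$ that agree with $A,y$ near $t=0$ and satisfy*
$$\|A_1-A\|_{C^2}+\sup_z\|y_1(\cdot,z)-y(\cdot,z)\|_{C^2}\le K\Delta/(\theta h^2). \tag{14}$$
*If $(\theta_1,A_1,y_1)$ is a configuration, the $\chi^2$ divergence between the two laws of one observation is at most $K\Delta^2(h+\theta^2)$. For a binary instrument it is at most $K\Delta^2h$.*

*Proof.* Fix a smooth function $\psi_0$ with values in $[0,1]$, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Put $\psi(t)=\psi_0(t/h)$ and
$$A^*=\frac{e^{t\Delta}(\theta A+B)-B}{\theta_1},\qquad A_1=A+\psi(A^*-A),\qquad y_1=y+\psi\big(e^{-t\theta_1z}A^*-e^{-t\theta z}A\big).$$
The function $A^*-A=\{(e^{t\Delta}-1)(\theta A+B)-\Delta A\}/\theta_1$ has $C^2$ norm $O(\Delta/\theta)$. Since $\|\psi\|_{C^2}\le Kh^{-2}$, (14) follows.

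We compare the observed laws using Lemma 1. The density of cause 2 does not change. The function $P(T^*>t\mid z)$ changes by
$$(1-\psi)\big(e^{-t\theta_1z}-e^{-t\theta z}\big)A .$$
This vanishes for $t\ge h$ and has derivative $O(\Delta)$ for $t\le h$. In particular, the mass at $\tau$ does not change.

The density of cause 1 changes by
$$e^{-t\theta_1z}\big\{\theta_1zA_1+B-e^{t\Delta z}(\theta zA+B)\big\}.$$
This is $O(\Delta)$ for all $t$. For $t\ge h$ we have $A_1=A^*$, so the expression in braces vanishes at $z=0$ and at $z=1$. Its second derivative in $z$ is $O(\Delta\theta+\Delta^2)=O(\Delta\theta)$. It is therefore $O(\Delta\theta)$ for all $z\in[0,1]$.

The three observed densities sum to $-\partial_tP(T^*>t\mid z)$. So each changes by $O(\Delta)$ on $[0,h]$. On $[h,\tau)$ each changes by $O(\Delta\theta)$, and does not change if $z\in\{0,1\}$. Since the densities are bounded below, the $\chi^2$ bounds follow. ∎

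We use the following consequence of Pinsker's inequality [14, Section 2.4]. The total variation distance between the laws of two samples of size $n$ is at most $(n\chi^2/2)^{1/2}$, where $\chi^2$ is the divergence for one observation.

**Part (b).** Let $\vartheta_0=\mu/2$. Apply Lemma 2 to $(\vartheta,A_0,y_0)$ with
$$h=\tau(n\vartheta^2)^{-1/5},\qquad\Delta=2c\rho_n(\vartheta).$$
Then $\Delta\le2c\vartheta h^2/\tau^2$. For small $c$, (14) shows that the result is a configuration, with $\vartheta\le\theta_1\le2\vartheta$.

We have $n\Delta^2h\le4c^2\tau$. For a nonbinary instrument we also have $n\Delta^2\vartheta^2\le4c^2$. So for small $c$ the two sample laws are within $1/5$ in total variation.

The events $\{|\check\beta-\vartheta|<\Delta/2\}$ and $\{|\check\beta-\theta_1|<\Delta/2\}$ are disjoint. Their probabilities under the respective laws therefore sum to at most $6/5$. One of the two error probabilities is at least $2/5$.

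**Part (c).** Let the instrument be binary, and suppose that $\check\beta-\beta=O_p(a_n)$ under every law in $\mathcal P$. We construct laws $P_j$ with effects $\theta_j$, starting from the configuration $(\mu/4,A_0,y_0)$. Let $c_j=c\,2^{-j}$ for a small constant $c>0$.

Given $P_j$, choose $n_j$ larger than all earlier choices, and put $\Delta_j=c_jn_j^{-2/5}$. Since $a_n=o(n^{-2/5})$, we can take $n_j$ so large that, at sample size $n_j$,
$$P_j(|\check\beta-\theta_j|\le\Delta_j/2)\ge0.9,\qquad\Delta_j/2\ge j\,a_{n_j}.$$
Obtain $P_{j+1}$ from Lemma 2 with $\Delta=\Delta_j$ and $h=\tau n_j^{-1/5}$.

The change in (14) is at most $Kc_j$. For small $c$, every step therefore yields a configuration, and these converge to a configuration with law $P_\infty\in\mathcal P$ and effect $\theta_\infty$. By the formulas in Lemma 1, the observed laws converge in total variation.

For $l\ge j$ we have $n_l\ge n_j$. So samples of size $n_j$ from $P_l$ and $P_{l+1}$ are within $Kc_l$ in total variation. Summing over $l\ge j$ shows that samples of size $n_j$ from $P_j$ and $P_\infty$ are within $0.1$, if $c$ is small. All the increments $\Delta_l$ are positive, so $\theta_\infty-\theta_j\ge\Delta_j$. Hence, at sample size $n_j$,
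$$P_\infty(|\check\beta-\theta_\infty|\ge j\,a_{n_j})\ge0.8\qquad\text{for every }j .$$
This contradicts $\check\beta-\beta=O_p(a_n)$ under $P_\infty$.

For the last assertion, take any nondegenerate instrument and put $X_e=I(Z>z_0)$, where $0<P(Z>z_0)<1$. Then $\mathrm{Cov}(Z,X_e)>0$. Carry out the binary construction with $X_e$ in place of $z$. Assumptions 1–3 and 5 hold, and the divergences are unchanged, so the same argument applies. ∎
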